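# On the Moreau-Yosida regularization of the time crisis problem beyond the transverse case

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Moreau-Yosida regularization, with parameter $\varepsilon$, of the problem of minimizing the time spent outside a closed set $K$. The dynamics are $C^1$ in the state and have compact convex velocity sets. Bayen and Rapaport proved convergence of the adjoint vectors when $K$ is convex and the limit trajectory has finitely many transverse crossings. We remove both assumptions in two situations: when no optimal control has an abnormal multiplier, and, with no further hypothesis, when $K$ is replaced by its $r$-neighborhood for almost every $r>0$. In both situations a subsequence of the adjoint vectors is bounded in variation and converges to a normal adjoint vector, every optimal trajectory has finitely many crisis intervals, and the values converge at the rate $O(\sqrt\varepsilon)$. If optimal trajectories meet the boundary at smooth points only, we bound the coefficient of $\sqrt\varepsilon$ on both sides by explicit integrals along the jumps of the adjoint vector. When these integrals do not depend on the multiplier, we obtain the exact coefficient and a selection rule for the limit.

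**Keywords.** Optimal control, time crisis, regularization, maximum principle, convergence rate.

## 1 Introduction

Consider a control system
$$\dot x=f(x,u),\qquad u(t)\in U,\qquad x(0)=x_0,$$
and a closed set $K\subset\mathbb R^n$. For situations in which the state cannot be kept in $K$, Doyen and Saint-Pierre [12] proposed to minimize the *time of crisis*. On a finite horizon this is the problem
$$\inf_u\int_0^T \mathbb 1_{K^c}(x_u(t))\,dt. \tag{TC}$$
Bayen and Rapaport [8] replace the discontinuous integrand by $1-\exp(-d(x,K)^2/2\varepsilon)$. For compact convex $K$, their main result [8, Theorem 4.1] gives convergence of the values and, along a subsequence, of the optimal trajectories. It also gives convergence of the adjoint vectors, provided that the limit trajectory meets $\partial K$ at finitely many transverse crossings. That part follows the work of Haberkorn and Trélat [14] on hybrid systems.

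The same transverse condition underlies the second-order analysis of [7]. Bayen, Boumaza and Rapaport [6] replace it by the boundedness in $L^1$ of a sequence attached to the regularized problems, which they relate to the boundedness of the adjoint vectors. Another convergent scheme is studied in [9]. For differential inclusions, Aseev [2, 3, 4] obtained necessary conditions of the state-constrained type without transversality, including stationarity of the Hamiltonian and nondegeneracy criteria. Our multipliers are of that type, and we do not claim their mere existence as new. To our knowledge, these works give neither a bound on the adjoint vectors for general data nor a rate of convergence. Nonconvex sets $K$ and the finiteness of the number of crossings are both raised as questions in [8, Section 6].

The purpose of this paper is to strengthen [8, Theorem 4.1] on these points. We allow any nonempty closed set $K$, under the standing assumptions of Section 2.1, and treat two cases.

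- (A) No optimal control has an abnormal multiplier. This follows from a pointwise test that allows boundary arcs and infinitely many contacts.
- (B) $K$ is replaced by $K_r=\{d(\cdot,K)\le r\}$, for almost every $r>0$. Nothing is assumed about optimal trajectories.

In both cases we prove that a subsequence of the adjoint vectors is bounded in $W^{1,1}$ and converges to a normal adjoint vector. A bound of the kind used as a hypothesis in [6] thus becomes a conclusion. We also prove that every optimal trajectory has finitely many crisis intervals, and that the error on the value is $O(\sqrt\varepsilon)$.

When the contact points are smooth, which is automatic in case (B) for convex $K$, we bound the coefficient of $\sqrt\varepsilon$ above and below by an explicit functional $\Lambda$ of the multipliers. If $\Lambda$ depends only on the optimal control, the error equals $\sqrt\varepsilon\max\Lambda+o(\sqrt\varepsilon)$, and only maximizers of $\Lambda$ can be limits of regularized minimizers. This appears to be new even in the transverse case.

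Several ideas come from elsewhere. Bounding multipliers for almost every value of a monotone parameter is Struwe's device [15], and the link between calmness and normality is due to Clarke [11]. Two-sided multiplier bounds for a value function appear in Gauvin and Dubeau [13]. We also use adapted penalization [5], the use of the Hamiltonian to exclude degenerate multipliers [1], and the filling of jumps by reparametrization [10].

Section 2 defines the multipliers and Section 3 proves the rate. Section 4 treats the adjoint vectors and the first-order term, and ends with the main result, Theorem 4.1. The examples of Section 5 show in particular that case (B) does not reduce to the transverse case and that exceptional values of $r$ do occur. One technical proof is postponed to the Appendix.

## 2 Background and problem statement

### 2.1 Assumptions and relaxed controls

We fix $x_0$ and $T>0$, and assume the following throughout.

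- (H1) $U\subset\mathbb R^l$ is nonempty and compact.
- (H2) $f$ and $D_xf$ are continuous on $\mathbb R^n\times U$, and $|f(x,u)|\le c_1|x|+c_2$.
- (H3) Each set $F(x)=f(x,U)$ is convex.
- (H4) $K$ is nonempty and closed.

We use the following standard facts [16]. A *relaxed control* $\sigma=(\sigma_t)$ is a measurable family of probability measures on $U$. Relaxed controls form a convex set $\mathcal R$, which is compact and metrizable for the weak convergence of the measures $d\sigma_t\,dt$. Define $x_\sigma$ and $A_\sigma$ by $x_\sigma(0)=x_0$ and
$$\dot x_\sigma(t)=\int f(x_\sigma(t),u)\,d\sigma_t(u),\qquad A_\sigma(t)=\int D_xf(x_\sigma(t),u)\,d\sigma_t(u).$$
There are constants $M,L>0$ with $|\dot x_\sigma|\le M$ and $\|A_\sigma\|\le L$ for all $\sigma$. If $\sigma_k\to\sigma$, then $x_{\sigma_k}\to x_\sigma$ uniformly, and $\dot x_{\sigma_k}\to\dot x_\sigma$ and $A_{\sigma_k}\to A_\sigma$ weakly-$*$ in $L^\infty$.

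By (H3) and Filippov's lemma, each $x_\sigma$ is generated by an ordinary control. Relaxation therefore changes neither the values nor the optimal trajectories of (TC) and of its regularization. We use it to identify the limit of $D_xf(x_k,u_k)$. If $U$ is convex and $f$ is affine in $u$, replacing $\sigma_t$ by its mean gives an ordinary control with the same $x_\sigma$ and $A_\sigma$.

Write $d=d(\cdot,K)$, and for $r\ge0$ set
$$J(\sigma,r)=\operatorname{meas}\{t: d(x_\sigma(t))>r\},\qquad V(r)=\min_{\sigma\in\mathcal R}J(\sigma,r).$$
The minimum exists by Fatou's lemma. The function $V$ is nonincreasing and vanishes for large $r$. A control is called *optimal* if it minimizes $J(\cdot,0)$. Since $d(\cdot,K_r)=(d-r)_+$, any statement proved for $K$ applies to $K_r$, with $V(r+\cdot)$ in place of $V$.

The *contact set* of $\sigma$ is $Z=\{t:x_\sigma(t)\in\partial K\}$. Its *crisis intervals* are the connected components of $\{t:x_\sigma(t)\notin K\}$. Let $N(\sigma)$ be the number of pairs formed by a crisis interval and one of its endpoints lying in $Z$. Every crisis interval other than $[0,T]$ has such an endpoint.

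### 2.2 Multipliers and a qualification condition

For $y\in\partial K$, let $\mathcal N(y)$ be the set of limits of $(y_k-v_k)/|y_k-v_k|$, where $y_k\to y$, $y_k\notin K$, and $v_k$ is a nearest point to $y_k$ in $K$. This is a nonempty compact set of unit vectors, and $\mathcal N$ has closed graph.

We say that $\sigma$ has *smooth contact* if $\mathcal N(x_\sigma(t))$ is a singleton for every $t\in Z$. This holds for every $\sigma$ when $K$ is the closure of a $C^1$ domain. It also holds for $K_r$ when $K$ is convex and $r>0$.

Adjoint vectors are row vectors, and $H(x,p)=\max_{u\in U}p\cdot f(x,u)$.

**Definition 2.1.** Let $\sigma\in\mathcal R$ and $x=x_\sigma$. A *multiplier* of $\sigma$ consists of $\lambda\in\{0,1\}$, a constant $c\in[-\lambda,0]$, a finite measure $\mu\ge0$ concentrated on $Z$, and a Borel map with $\nu(t)\in\operatorname{co}\mathcal N(x(t))$ $\mu$-a.e., such that $(\lambda,\mu)\neq0$ and the solution of
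$$p(t)=\int_t^Tp(t')A_\sigma(t')\,dt'-\int_{[t,T]}\nu\,d\mu \tag{2.1}$$
satisfies
$$p(t)\cdot\dot x(t)=H(x(t),p(t))=c+\lambda\mathbb 1_{K^c}(x(t))\quad\text{a.e.}, \tag{2.2}$$
$$H(x_0,p(0))=c+\lambda\mathbb 1_{K^c}(x_0). \tag{2.3}$$
The multiplier is *normal* if $\lambda=1$ and *abnormal* otherwise. The control $\sigma$ is *qualified* if it has no abnormal multiplier.

The function $p$ is left-continuous and of bounded variation. It satisfies $p(t^+)=p(t)+\mu(\{t\})\nu(t)$, where $p(T^+):=0$.

The hypothesis of [8], in the form in which it is used in [8, Lemma 4.3], reads as follows.

- (H′) $Z$ is a finite subset of $(0,T)$. At each $\tau\in Z$ the trajectory passes from $\operatorname{Int}K$ to $K^c$ or conversely, and $\dot x$ has one-sided limits that are not tangent to $\partial K$.

Under (H′), one-sided limits in (2.2) give the jump formula of the hybrid maximum principle [8, (2.7)].

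Call $\nu\in\operatorname{co}\mathcal N(y)$ *critical* if $\min_u\nu\cdot f(y,u)=0$. Call $v$ a *left velocity* at $\tau>0$ if $\{t\in(\tau-a,\tau):|\dot x(t)-v|<a\}$ has positive measure for every $a>0$. Left velocities exist because $\dot x$ is bounded.

**Proposition 2.1.** *Suppose that, for each $\tau\in Z$, either $x(\tau)$ has no critical vector, or $\tau>0$ and some left velocity $v$ at $\tau$ satisfies $\nu\cdot v\ne0$ for all critical $\nu$ at $x(\tau)$. Then $\sigma$ is qualified.*

*Proof.* Take an abnormal multiplier and let $\tau=\max\operatorname{supp}\mu$. If $\tau=0$, then $p(0)=-\mu(\{0\})\nu(0)$, so $\nu(0)$ is critical by (2.3). This is excluded.

Let $\tau>0$ and let $v$ be any left velocity at $\tau$. By (2.1) and Gronwall's lemma, for $t<\tau$,
$$-\frac{p(t)}{\mu([t,\tau])}=\frac1{\mu([t,\tau])}\int_{[t,\tau]}\nu\,d\mu+O(\tau-t).$$
Choose $t_j\uparrow\tau$ at which (2.2) holds and such that $\dot x(t_j)\to v$. Since $\mathcal N$ has closed graph, the displayed vectors converge along a subsequence to some $\bar\nu\in\operatorname{co}\mathcal N(x(\tau))$. Now (2.2) gives $H(x(\tau),-\bar\nu)=0=\bar\nu\cdot v$. This contradicts the hypothesis. □

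**Remark 2.1.** If $\sigma$ has smooth contact or $K$ is convex, (H′) implies this hypothesis. For smooth contact, take $v=\dot x(\tau^-)$. For convex $K$, the vector $-\dot x(\tau^-)$ at an exit, and the vector $\dot x(\tau^+)$ at an entry, are interior to the tangent cone. So $v=\dot x(\tau^-)$ works at an exit, and there is no critical vector at an entry.

## 3 Regularized problem and convergence rate

From now on we use the parameter $\delta=\sqrt\varepsilon$. Let $g(s)=1-e^{-s_+^2/2}$. Then $g'$ is a probability density on $(0,\infty)$, with mean
$$\gamma=\sqrt{\pi/2}.$$
Set
$$J_\delta(\sigma,r)=\int_0^Tg\Big(\frac{d(x_\sigma(t))-r}{\delta}\Big)dt,\qquad V_\delta(r)=\min_{\sigma\in\mathcal R}J_\delta(\sigma,r).$$
This is the scheme of [8] for the set $K_r$. Fubini's theorem gives $J_\delta(\sigma,r)=\int_0^\infty J(\sigma,r+\delta s)g'(s)\,ds$, and hence
$$\int_0^\infty V(r+\delta s)g'(s)\,ds\le V_\delta(r)\le V(r). \tag{3.1}$$

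The *calmness modulus* of (TC) is
$$\kappa=\limsup_{r\downarrow0}\frac{V(0)-V(r)}r .$$
As $V$ is monotone, the modulus of $K_r$ equals $-V'(r)<\infty$ for almost every $r$. If $\kappa<\infty$, there is a constant $\kappa_1$ such that, for all $r\ge0$ and $\delta>0$,
$$V(r)\ge V(0)-\kappa_1r,\qquad V_\delta(r)\ge V(0)-\kappa_1(r+\gamma\delta). \tag{3.2}$$
The second inequality follows from the first and (3.1).

**Proposition 3.1.** *For all $\delta>0$ one has $\int_0^\infty(V-V_\delta)\,dr\le\gamma V(0)\delta$. If $\kappa<\infty$, every optimal $\sigma$ satisfies*
$$\frac{\gamma N(\sigma)}M\le\liminf_{\delta\downarrow0}\frac{V(0)-V_\delta(0)}\delta\le\limsup_{\delta\downarrow0}\frac{V(0)-V_\delta(0)}\delta\le\gamma\kappa. \tag{3.3}$$
*In particular $N(\sigma)\le M\kappa$.*

*Proof.* The first claim follows from (3.1) and $\int_0^\infty(V(r)-V(r+a))\,dr=\int_0^aV\le aV(0)$. The last inequality in (3.3) follows from (3.1) and Fatou's lemma, with the domination supplied by (3.2).

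For the first inequality, take $j$ of the pairs counted by $N(\sigma)$. For small $a>0$ they give $j$ disjoint open intervals of length $a$, each contained in a crisis interval and having an endpoint $\tau\in Z$. On such an interval, $d(x_\sigma(t))\le M|t-\tau|$. Therefore
$$V(0)-V_\delta(0)\ge J(\sigma,0)-J_\delta(\sigma,0)\ge j\int_0^ae^{-M^2t^2/2\delta^2}dt=\frac{j\gamma\delta}M+o(\delta).\qquad\square$$

We shall need to localize near a given optimal control. Let $(\varphi_j)$ be the monomials in $(t,u)$, multiplied by positive constants so that $\sum_j(\|\varphi_j\|_\infty+\|\partial_t\varphi_j\|_\infty)^2\le1$ on $[0,T]\times U$. The map $\Theta\sigma=(\iint\varphi_j\,d\sigma_t\,dt)_j$ from $\mathcal R$ to $\ell^2$ is affine, continuous and injective.

The *penalty* with optimal center $\bar\sigma$ and radius $b\ge0$ is
$$P(\sigma)=(\|\Theta\sigma-\Theta\bar\sigma\|-b)_+^2 .$$
For large $b$ it vanishes identically, so the unpenalized problem is included. Put $W_\delta(r)=\min_\sigma\{J_\delta(\sigma,r)+P(\sigma)\}$. This function is nonincreasing in $r$, and
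$$V_\delta(r)\le W_\delta(r)\le V(0). \tag{3.4}$$

An *approximating sequence* is a convergent sequence $\sigma_k\to\sigma$ of minimizers of $J_{\delta_k}(\cdot,r_k)+P_k$, where $\delta_k\to0$, $0\le r_k\to0$, and the penalties $P_k$ have a common center $\bar\sigma$ and radii $b_k$.

To any triple $(\sigma,\delta,r)$ we attach
$$s(t)=\frac{(d(x_\sigma(t))-r)_+}\delta,\qquad d\mu^\delta=\frac{g'(s(t))}\delta\,dt,\qquad m=\int d\mu^\delta,\qquad q=\int s\,d\mu^\delta .$$
Along a sequence we write $x_k,s_k,\mu_k,m_k,q_k$.

**Lemma 3.1.** *The limit $\sigma$ of an approximating sequence is optimal. Moreover $P_k(\sigma_k)\to0$, and $g(s_k)\to\mathbb 1_{K^c}(x_\sigma)$ in $L^1$. If $b_k\to0$, then $\sigma=\bar\sigma$.*

*Proof.* On $E=\{t:x_\sigma(t)\notin K\}$ we have $g(s_k)\to1$ pointwise. Thus $\int_Eg(s_k)\to J(\sigma,0)\ge V(0)$. By (3.4),
$$\int_Eg(s_k)+\int_{E^c}g(s_k)+P_k(\sigma_k)\le V(0).$$
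Hence $J(\sigma,0)=V(0)$, and the last two terms on the left tend to zero. The last claim follows from the injectivity of $\Theta$. □

By compactness of $\mathcal R$, it follows that $W_\delta(r)\to V(0)$ as $(\delta,r)\to(0,0)$.

For a given penalty, let $\bar m(\delta,r)$ and $\bar q(\delta,r)$ be the maxima of $m$ and $q$ over the minimizers at $(\delta,r)$. Both functions are upper semicontinuous.

**Lemma 3.2.** *For all $\delta,\rho,\eta>0$,*
$$\int_0^\rho\bar m(\delta,r)\,dr=W_\delta(0)-W_\delta(\rho), \tag{3.5}$$
$$\int_0^\delta\bar q(\delta',\eta\delta')\,d\delta'\le V(0)-W_\delta(\eta\delta)\le\int_0^\delta(\bar q+\eta\bar m)(\delta',\eta\delta')\,d\delta'. \tag{3.6}$$

*Proof.* For fixed $\sigma$, the function $J_\delta(\sigma,r)$ is $C^1$ in $(\delta,r)$. Its partial derivatives are $-q$ and $-m$, both bounded by $T/\delta$. Hence $W$ is locally Lipschitz for $\delta>0$.

If $\sigma$ is a minimizer at some point, then $J_\delta(\sigma,r)+P(\sigma)$ touches $W$ from above at that point. So for almost every $r$, every minimizer satisfies $m=-\partial_rW_\delta(r)$. Likewise, for almost every $\delta'$, every minimizer at $(\delta',\eta\delta')$ satisfies $q+\eta m=-\frac d{d\delta'}W_{\delta'}(\eta\delta')$. Integrate these identities, and use $W_{\delta'}(\eta\delta')\to V(0)$ as $\delta'\to0$. □

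## 4 Optimality conditions

### 4.1 Maximum principle for the regularized problem

Let $\sigma$ minimize $J_\delta(\cdot,r)+P$, and let $x=x_\sigma$. Choose any measurable selection $v(t)$ of nearest points to $x(t)$ in $K$. Put $\zeta=(x-v)/|x-v|$ where $x\notin K$, and $\zeta=0$ elsewhere. The *regularized adjoint vector* is the solution of
$$\dot p=-pA_\sigma+\delta^{-1}g'(s)\zeta,\qquad p(T)=0. \tag{4.1}$$
For convex $K$ and $r=0$, this is [8, (4.4)]. Gronwall's lemma gives
$$\|p\|_\infty\le e^{LT}m,\qquad\|\dot p\|_{L^1}\le(1+LTe^{LT})m. \tag{4.2}$$

**Lemma 4.1.** *With $c=-g(s(T))$, one has*
$$p\cdot\dot x\ge H(x,p)-4\sqrt{P(\sigma)}\quad\text{a.e.}, \tag{4.3}$$
$$|H(x,p)-c-g(s)|\le(4+2T)\sqrt{P(\sigma)}\quad\text{on }[0,T]. \tag{4.4}$$

*Proof.* As in [8, Section 4.1], we freeze the nearest point. The function $\ell(t,y)=g((|y-v(t)|-r)/\delta)$ is $C^1$ in $y$. It majorizes $g((d(y)-r)/\delta)$, with equality at $y=x(t)$, where its gradient is $\delta^{-1}g'(s)\zeta$. Hence $\sigma$ also minimizes $\sigma'\mapsto\int\ell(t,x_{\sigma'}(t))\,dt+P(\sigma')$.

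Let $\xi\in\ell^2$ be the gradient of $z\mapsto(\|z-\Theta\bar\sigma\|-b)_+^2$ at $\Theta\sigma$, and let $\varphi=\sum\xi_j\varphi_j$. Then $|\varphi|$ and $|\partial_t\varphi|$ are at most $\|\xi\|=2\sqrt{P(\sigma)}$. Put
$$G(t,u)=p(t)\cdot f(x(t),u)-\varphi(t,u),\qquad G^*(t)=\max_uG(t,u).$$
Differentiate the cost along the segment from $\sigma$ to any $\sigma'$. By (4.1) and the linearized state equation, the derivative is $-\iint G\,d(\sigma'_t-\sigma_t)\,dt$. It is nonnegative for every $\sigma'$, so $\sigma_t$ is concentrated on the maximizers of $G(t,\cdot)$ for almost every $t$. This gives (4.3).

The functions $G^*$ and $g\circ s$ are Lipschitz. For almost every $t$, we have $\dot G^*(t)=\partial_tG(t,u)$ at every maximizer $u$. Averaging with respect to $\sigma_t$ gives
$$\dot G^*=(\dot p+pA_\sigma)\cdot\dot x-\int\partial_t\varphi\,d\sigma_t=\delta^{-1}g'(s)\,\zeta\cdot\dot x-\int\partial_t\varphi\,d\sigma_t .$$
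The function $t'\mapsto\ell(t,x(t'))-g(s(t'))$ has a minimum at $t'=t$. So $(g\circ s)'=\delta^{-1}g'(s)\zeta\cdot\dot x$ almost everywhere, and $G^*-g\circ s$ is $\|\xi\|$-Lipschitz. Since $|G^*-H(x,p)|\le\|\xi\|$ and $p(T)=0$, (4.4) follows. □

### 4.2 Convergence of the adjoint vectors

**Proposition 4.1.** *Let $\sigma_k\to\sigma$ be an approximating sequence, with adjoint vectors $p_k$ and constants $c_k$ as in Lemma 4.1.*

*(i) If $m_k\to\infty$, then $\sigma$ has an abnormal multiplier.*

*(ii) If $(m_k)$ is bounded, then $(p_k)$ is bounded in $W^{1,1}$, and $\sigma$ has a normal multiplier such that, along a subsequence:*

- *$\mu_k\to\mu$ weakly, $c_k\to c$ and $p_k(0)\to p(0)$;*
- *$p_k\to p$ uniformly on every compact set containing no atom of $\mu$;*
- *$\dot p_k\to\dot p$ weakly in $L^2(C)$ for every compact set $C$ disjoint from $Z$.*

*Proof.* Write $x=x_\sigma$. Let $\lambda_k=1/m_k$ in case (i) and $\lambda_k=1$ in case (ii), and let $\lambda=\lim\lambda_k$. Along a subsequence, $\lambda_kc_k\to c\in[-\lambda,0]$, while $\lambda_k\mu_k\to\mu$ and $\lambda_k\zeta_k\mu_k\to\omega$ weakly. In case (i), $\mu$ has mass one. Since $|\omega|\le\mu$, we can write $\omega=\nu\mu$.

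On a compact set disjoint from $Z$, the trajectory $x$ stays at positive distance from $\partial K$. The densities $\delta_k^{-1}g'(s_k)$ tend to zero uniformly there. So $\mu$ is concentrated on $Z$.

Let $\tau\in Z$ and $a>0$. By the definition of $\mathcal N$, the vector $\zeta_k(t)$ lies within $a$ of $\mathcal N(x(\tau))$ when $t$ is near $\tau$, $k$ is large and $x_k(t)\notin K$. For every unit vector $z$ we therefore have, near $\tau$,
$$z\cdot\omega\le\Big(a+\max_{\nu'\in\mathcal N(x(\tau))}z\cdot\nu'\Big)\mu .$$
Differentiating $\omega$ with respect to $\mu$ gives $\nu(\tau)\in\operatorname{co}\mathcal N(x(\tau))$ for $\mu$-almost every $\tau$.

Let $\dot X_k=A_{\sigma_k}X_k$ with $X_k(0)=I$. These matrices converge uniformly to the corresponding matrix for $\sigma$, and
$$p_k(t)=-\Big(\int_t^T\zeta_kX_k\,d\mu_k\Big)X_k(t)^{-1}.$$
The solution $p$ of (2.1) is given by the same formula, with the measure $\nu\mu$ on $[t,T]$. Hence $\lambda_kp_k(0)\to p(0)$, and $\lambda_kp_k(t_k)\to p(t)$ whenever $t_k\to t$ and $\mu(\{t\})=0$. Together with (4.1) and (4.2), this proves the convergence statements.

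Multiply (4.4) by $\lambda_k$ and use Lemma 3.1. This gives the second equality in (2.2). It also gives (2.3), because $g(s_k(0))\to\mathbb 1_{K^c}(x_0)$. Finally, $\lambda_kp_k\to p$ in $L^1$ and $\dot x_k\to\dot x$ weakly-$*$, so (4.3) yields $\int p\cdot\dot x\ge\int H(x,p)$. As $p\cdot\dot x\le H(x,p)$ almost everywhere, the first equality in (2.2) follows. □

**Proposition 4.2.** *In (i)–(iii), take $P=0$.*

*(i) If the limit of an approximating sequence is qualified, then $(m_k)$ is bounded.*

*(ii) If all optimal controls are qualified, there is $B$ such that $\bar m(\delta,r)\le B$ and $V_\delta(0)-V_\delta(r)\le Br$ for all small $\delta>0$ and $r\ge0$. Moreover $\kappa\le B$.*

*(iii) For any sequence $\delta_k\downarrow0$, one has $\int_0^\infty\liminf_k\bar m(\delta_k,r)\,dr\le V(0)$.*

*(iv) If $\kappa<\infty$, every optimal control has a normal multiplier with $\mu([0,T])\le\kappa$.*

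*Proof.* Item (i) follows from Proposition 4.1(i).

In (ii), the bound on $\bar m$ follows from (i) and the compactness of $\mathcal R$. The second bound then follows from (3.5). It gives $V(r)\ge V_\delta(0)-Br$, and letting $\delta\to0$ yields $\kappa\le B$.

For (iii), (3.5) gives $\int_0^\infty\bar m(\delta_k,r)\,dr\le V(0)$. Apply Fatou's lemma.

For (iv), use the penalty of radius $0$ centered at the given control, and take $\delta=\rho^2$. By (3.5), (3.4) and (3.1),
$$\frac1\rho\int_0^\rho\bar m(\rho^2,r)\,dr\le\int_0^\infty\frac{V(0)-V(\rho+\rho^2s)}\rho\,g'(s)\,ds .$$
The upper limit of the right side as $\rho\to0$ is at most $\kappa$. So there is an approximating sequence with $\limsup m_k\le\kappa$. It converges to the given control by Lemma 3.1, and Proposition 4.1(ii) applies. □

### 4.3 First-order term of the error

Let $\Psi(h)=\sqrt{-2\ln(1-h)}$ for $0<h<1$, and $\Psi(h)=0$ otherwise. Then $\Psi(g(s))=s$ for $s\ge0$, and $\int_0^1\Psi=\gamma$.

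For a normal multiplier of a control $\sigma$ with smooth contact, define
$$\Lambda=\sum_{\mu(\{t\})>0}\ \int_0^{\mu(\{t\})}\Psi(h_t(a))\,da,\qquad h_t(a)=H\big(x_\sigma(t),\,p(t)+a\nu(t)\big)-c. \tag{4.5}$$
Thus $\Lambda$ depends on the Hamiltonian along the whole segment joining $p(t)$ to $p(t^+)$. Let $\Lambda^-(\sigma)$ and $\Lambda^+(\sigma)$ be the infimum and supremum of $\Lambda$ over the normal multipliers of $\sigma$.

**Lemma 4.2.** *Suppose $\kappa<\infty$, $0\le r\le\delta$ and $J_\delta(\sigma,r)\le V(0)$. For every integer $S\ge0$,*
$$\int_{\{s>S\}}s\,d\mu^\delta\le R_S:=8\kappa_1\sum_{j\ge S}(j+1)e^{-j^2/4}.$$
*In particular $q\le R_0$.*

*Proof.* For $i\ge1$, Fubini's theorem and (3.2) give
$$\int_{\{s>i\}}g(s)\,dt=\int_0^\infty J\big(\sigma,r+\delta\max(i,a)\big)g'(a)\,da\ge V(0)-\kappa_1\delta(1+i+\gamma).$$
Subtracting this from $J_\delta(\sigma,r)\le V(0)$, we get $\int_{\{s\le i\}}g(s)\,dt\le4\kappa_1i\delta$. The inequality $e^y-1\ge ye^{y/2}$ for $y\ge0$ gives $sg'(s)\le2e^{-s^2/4}g(s)$. Now sum over the sets $\{j<s\le j+1\}$ with $j\ge S$. □

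The next lemma is proved in the Appendix.

**Lemma 4.3.** *Suppose $\kappa<\infty$. Let $\sigma_k\to\sigma$ be an approximating sequence with $r_k\le\delta_k$ and $(m_k)$ bounded. If $\sigma$ has smooth contact, every cluster value of $(q_k)$ belongs to $[\Lambda^-(\sigma),\Lambda^+(\sigma)]$.*

When we only know that $\kappa<\infty$, we control $\bar m$ on average and not pointwise. We therefore average (3.6) over $\eta$. Put
$$D(r)=\inf_{\eta>0}\ \liminf_{\delta\downarrow0}\frac{V(r)-V_\delta(r+\eta\delta)}\delta .$$

**Proposition 4.3.** *Suppose $\kappa<\infty$, and let $\bar\sigma$ be an optimal control with smooth contact.*

*(i) If $\delta_k\to0$ and minimizers $\sigma_k$ of $J_{\delta_k}(\cdot,0)$ converge to $\bar\sigma$, then*
$$\limsup_k\frac{V(0)-V_{\delta_k}(0)}{\delta_k}\le\Lambda^+(\bar\sigma).$$

*(ii) One has $D(0)\ge\Lambda^-(\bar\sigma)$.*

*Proof.* For every penalty and every $\delta'>0$, (3.5), (3.4) and (3.2) give
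$$\int_0^1\bar m(\delta',\eta\delta')\,d\eta\le C_1:=\kappa_1(1+\gamma). \tag{4.6}$$
So for any $B>0$, the set of $\eta\in(0,1]$ with $\bar m(\delta',\eta\delta')>B$ has measure at most $C_1/B$.

(i) Let $P_k$ have center $\bar\sigma$ and radius $b_k=\|\Theta\sigma_k-\Theta\bar\sigma\|$, which tends to $0$. Denote the associated functions by $W^k$, $\bar m_k$ and $\bar q_k$. Since $P_k(\sigma_k)=0$, we have $V_{\delta_k}(0)=W^k_{\delta_k}(0)\ge W^k_{\delta_k}(\eta\delta_k)$.

Fix $R>1$, and average (3.6) with the probability density $1/(\eta\ln R)$ on $[1/R,1]$:
$$V(0)-V_{\delta_k}(0)\le\int_0^{\delta_k}\int_{1/R}^1(\bar q_k+\eta\bar m_k)(\delta',\eta\delta')\,\frac{d\eta}{\eta\ln R}\,d\delta'.$$
Let $Q_k$ be the supremum of $\bar q_k(\delta',\eta\delta')$ over those $\delta'\le\delta_k$ and $\eta\le1$ for which $\bar m_k(\delta',\eta\delta')\le B$, with $\sup\emptyset=0$. Minimizers chosen at such points converge to $\bar\sigma$ by Lemma 3.1. Hence $\limsup Q_k\le\Lambda^+(\bar\sigma)$ by Lemma 4.3.

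By (4.6) and Lemma 4.2, the inner integral is at most
$$Q_k+R_0\,\frac R{\ln R}\,\frac{C_1}B+\frac{C_1}{\ln R}.$$
Let $k\to\infty$, then $B\to\infty$, then $R\to\infty$.

(ii) We may assume $\Lambda^-(\bar\sigma)>0$. Take $0<a<\Lambda^-(\bar\sigma)$ and the penalty with center $\bar\sigma$ and radius $0$. By Lemmas 3.1 and 4.3, for each $B$ and all small $\delta'$, we have $\bar q(\delta',\eta\delta')\ge a$ whenever $\eta\le1$ and $\bar m(\delta',\eta\delta')\le B$.

Fix $\eta_0\in(0,1]$. For $\eta\le\eta_0$ we have $V_\delta(\eta_0\delta)\le W_\delta(\eta\delta)$. Averaging the first inequality of (3.6) over $\eta\in(0,\eta_0)$ gives, for small $\delta$,
$$V(0)-V_\delta(\eta_0\delta)\ge a\delta\Big(1-\frac{C_1}{B\eta_0}\Big).$$
Divide by $\delta$, and let $\delta\to0$, then $B\to\infty$, then $a\uparrow\Lambda^-(\bar\sigma)$. Values $\eta_0>1$ are covered by monotonicity. □

It remains to remove the shift $\eta\delta$ from the lower bound.

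**Lemma 4.4.** *The inequality*
$$\liminf_{\delta\downarrow0}\frac{V(r)-V_\delta(r)}\delta\ge D(r)$$
*holds for almost every $r>0$. It holds at $r=0$ if all optimal controls are qualified.*

*Proof.* The second claim follows from the bound $V_\delta(0)-V_\delta(\eta\delta)\le B\eta\delta$ of Proposition 4.2(ii).

For positive rationals $\eta,a$ and integers $j\ge1$, let
$$E_{\eta,a,j}=\{r>0:\ V(r)-V_\delta(r+\eta\delta)\ge a\delta\ \text{ for all }0<\delta<1/j\}.$$
These sets are measurable, since by continuity rational $\delta$ suffice. Almost every $r$ is a point of differentiability of $V$ and a density point of each $E_{\eta,a,j}$ that contains it.

Fix such an $r$, and positive rationals $\eta$ and $a<D(r)$. Then $r\in E_{\eta,a,j}$ for some $j$. For small $\delta$, this set contains a point $r'\in[r-2\eta\delta,r-\eta\delta]$, and
$$V_\delta(r)\le V_\delta(r'+\eta\delta)\le V(r')-a\delta\le V(r)+2\eta|V'(r)|\delta-a\delta+o(\delta).$$
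Let $\delta\to0$, then $\eta\to0$, then $a\uparrow D(r)$. If $D(r)=0$ there is nothing to prove. □

**Proposition 4.4.** *Suppose $\kappa<\infty$, and let $\sigma$ be optimal with smooth contact. Then $\Lambda^-(\sigma)=\Lambda^+(\sigma)$ in each of the following cases:*

*(a) $\sigma$ satisfies (H′);*

*(b) $x_\sigma(T)\in\operatorname{Int}K$, and each $F(y)$ with $y\notin K$ has nonempty interior and $C^1$ boundary.*

*Proof.* Normal multipliers exist by Proposition 4.2(iv). In both cases $p=0$ near $T$, so $c=-\mathbb 1_{K^c}(x_\sigma(T))$.

(a) Proceed backward through the contact times. At $\tau\in Z$, the value of $p(\tau)\cdot\dot x(\tau^-)$ is prescribed by (2.2). Since $\nu(\tau)\cdot\dot x(\tau^-)\ne0$, this determines $\mu(\{\tau\})$ from $p(\tau^+)$. So the multiplier is unique.

(b) Here $c=0$. For almost every $t$ in a crisis interval, $p(t)$ is an outward normal to $F(x(t))$ at $\dot x(t)$ with $p(t)\cdot\dot x(t)=1$. Thus $p$ is determined on the crisis intervals, of which there are finitely many.

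Let $\tau\in Z$, and recall that $h_\tau$ is convex.

- If $\tau$ bounds no crisis interval, $h_\tau$ vanishes at both ends of the segment. Then $h_\tau\le0$, and the contribution to (4.5) is zero.
- If $\tau$ bounds two crisis intervals, both ends of the segment are determined.
- If $\tau$ bounds exactly one, the segment starts from a known point where $h_\tau=1$, runs in a known direction, and ends where $h_\tau=0$. By convexity, only the part before the first zero contributes, and this part is determined. □

We can now state the main result. Recall that $\delta=\sqrt\varepsilon$.

**Theorem 4.1.** *Assume (H1)–(H4), and let $\delta_k\downarrow0$. Suppose that one of the following holds.*

*(A) All optimal controls are qualified.*

*(B) $K$ is replaced throughout by $K_r$, where $r>0$ lies outside a certain null set. This set depends on $f,U,K,x_0,T$ and, for item (i) only, on $(\delta_k)$.*

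*Then the following properties hold.*

*(i) Let $\sigma_k$ be any minimizers of $J_{\delta_k}(\cdot,0)$, with adjoint vectors $p_k$. Along a subsequence, $\sigma_k$ converges to an optimal control $\sigma$, $(p_k)$ is bounded in $W^{1,1}$, and $p_k$ converges to the adjoint vector of a normal multiplier of $\sigma$ in the sense of Proposition 4.1(ii). In case (A), the whole sequence $(p_k)$ is bounded in $W^{1,1}$.*

*(ii) One has $\kappa<\infty$. Every optimal $\sigma$ has a normal multiplier of mass at most $\kappa$, and satisfies $N(\sigma)\le M\kappa$ and (3.3). Thus $V(0)-V_\delta(0)=O(\delta)$, and this order is exact if $0<V(0)<T$.*

*(iii) If all optimal controls have smooth contact, which is automatic in case (B) for convex $K$, then*
$$\sup_{\sigma\text{ optimal}}\Lambda^-(\sigma)\le\liminf_{\delta\downarrow0}\frac{V(0)-V_\delta(0)}\delta\le\limsup_{\delta\downarrow0}\frac{V(0)-V_\delta(0)}\delta\le\sup_{\sigma\text{ optimal}}\Lambda^+(\sigma).$$

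*(iv) Suppose in addition that $\Lambda^-(\sigma)=\Lambda^+(\sigma)=:\Lambda(\sigma)$ for all optimal $\sigma$, as in Proposition 4.4. Then*
$$V_\delta(0)=V(0)-\delta\max_{\sigma\text{ optimal}}\Lambda(\sigma)+o(\delta),$$
*and every cluster point, as $\delta\to0$, of minimizers of $J_\delta(\cdot,0)$ attains this maximum.*

*Without (A) or (B), conclusion (i) still holds for any sequence of minimizers that converges to a qualified control.*

*Proof.* In case (A), the masses $m_k$ are bounded and $\kappa<\infty$ by Proposition 4.2(ii). In case (B), exclude those $r$ at which $V$ is not differentiable, those at which Lemma 4.4 fails, and, for item (i), those with $\liminf_k\bar m(\delta_k,r)=\infty$. The last set is null by Proposition 4.2(iii). For the remaining $r$, the modulus of $K_r$ is finite and the masses are bounded along a subsequence.

Item (i) now follows from Lemma 3.1 and Proposition 4.1(ii). The final assertion follows in the same way from Proposition 4.2(i).

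Item (ii) follows from Propositions 3.1 and 4.2(iv), since $0<V(0)<T$ forces $N(\sigma)\ge1$.

The lower bound in (iii) follows from Proposition 4.3(ii) and Lemma 4.4. The upper bound follows from Proposition 4.3(i) and the compactness of $\mathcal R$.

For (iv), let $\bar\sigma$ be a cluster point of regularized minimizers. The lower bound in (iii) and Proposition 4.3(i) give $\sup\Lambda\le\Lambda(\bar\sigma)$. The expansion then follows from (iii). □

By Remark 2.1, the final assertion covers the setting of [8, Theorem 4.1(iii)]. For dynamics that are not affine in $u$, the limit adjoint equation is written here with a relaxed control.

## 5 Illustration on three examples

The dynamics below are affine in $u$, so we work with ordinary controls.

### 5.1 Persistent tangency and an exceptional value of $r$

Let $\dot x_1=x_2$ and $\dot x_2=u\in[-1,1]$, with $x_0=(-8,0)$, $T=18$ and $K=\{0\}\times[-20,20]$. Along all trajectories $d(x)=|x_1|$. The Hamiltonian is $H=p_1x_2+|p_2|$, and $\dot p_2=-p_1$.

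**The set $K_r$, for $0<r\le2$.** Put $t_s=\sqrt{8+r}$ and $t_e=2t_s-2\sqrt r$, so that $t_s<t_e<6$. Take $u=1$ on $[0,t_s]$, $u=-1$ on $[t_s,2t_s]$, and $u=0$ afterwards. The trajectory enters $K_r$ at time $t_e$ and stops at $(r,0)$. Its cost is $t_e$.

Suppose a competitor first reaches $x_1=-r$ at a time $t_1\le t_e$, with speed $w\in[0,t_1]$. Integrating $x_2(t)\le\min(t,w+t_1-t)$ gives
$$t_1\ge\theta(w):=2\sqrt{8-r+w^2/2}-w .$$
Here $\theta(2\sqrt r)=t_e$, $\theta'\ge-1$, and $\theta'<0$ on $[0,2\sqrt r]$. Hence $w\ge2\sqrt r$. If $w>2\sqrt r$, the trajectory later spends at least $2\sqrt{w^2-4r}\ge2(w-2\sqrt r)$ in $\{x_1>r\}$, before time $t_1+2w<T$. Its cost then exceeds $t_e$.

So $V(r)=t_e$, and every optimal trajectory agrees with the one above on $[0,2t_s]$. Each touches $\partial K_r$ tangentially at time $2t_s$. Thus (H′) fails for every $r\in(0,2]$.

We now compute the multipliers. Since $H=|p_2|\ge0$ at time $2t_s$, we have $c=0$. Suppose $\tau=\max\operatorname{supp}\mu>t_e$. Just before $\tau$, both $p_1$ and $p_2$ have the sign of $-x_1(\tau)$, and $|p_2|\le(\tau-t)|p_1|$. By (2.2), $x_2(\tau)=0$ and $u=-\operatorname{sign}x_1(\tau)$ back to the preceding contact time. At that time $|x_2|=2\sqrt r$, so it must be $t_e$. Hence $\tau=2t_s$.

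Thus $\mu$ consists of a mass $\beta$ at $t_e$ and a mass $\alpha$ at $2t_s$. The relations $H(x(t_e),p(t_e))=\lambda$ and $p_2(t_s)=0$ give
$$\beta=\frac\lambda{2\sqrt r},\qquad\alpha=\beta\Big(1-\frac{2\sqrt r}{t_s}\Big).$$
All optimal controls are therefore qualified, and each has a unique multiplier. We have $h_{t_e}(a)=1-2\sqrt r\,a$ and $h_{2t_s}=0$. Theorem 4.1 gives
$$V_\delta(r)=2\sqrt{8+r}-2\sqrt r-\frac{\gamma\delta}{2\sqrt r}+o(\delta).$$
The tangential contact contributes to $\kappa=\alpha+\beta$, but not to $\Lambda=\gamma\beta$.

**The set $K$ itself.** Since $x_2=0$ almost everywhere on $\{x_1=0\}$, the optimal trajectory reaches the origin in minimal time $\tau$ and stays there. On $[\tau-1,\tau]$ it satisfies $|x_1|=(\tau-t)^2/2$. Hence, for small $\delta$ and some $C>0$,
$$V(0)-V_\delta(0)\ge\int_0^1e^{-t^4/8\delta^2}dt\ge C\sqrt\delta .$$

Moreover $\|p_k\|_\infty\to\infty$ along every sequence $\delta_k\to0$. Indeed, suppose $\|p_k\|_\infty\le B$ along a subsequence. Then $H(x_k,p_k)$ oscillates by at most $4Ba+o(1)$ on $[\tau-a,\tau+a]$. But it differs by a constant from $g(s_k)$, which converges in $L^1$ to $\mathbb 1_{[0,\tau)}$. This is impossible for small $a$.

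Both arguments apply to every initial point near $(-8,0)$. So under (H1)–(H4), "almost every $r$" cannot be replaced by "every $r\ge0$", nor by "$r=0$ and almost every $x_0$".

### 5.2 A switch inside the boundary layer

Let $\dot x=(2-u,u)$ with $u\in[0,1]$, $x_0=(-1,0)$, $T=5$, and $K=\{x_1\le0\}\cup\{2x_1+x_2\ge6\}$. Every trajectory leaves $K$ with $x_2\le1$, and $2x_1+x_2$ increases at the rate $4-u$. So $V(0)=5/4$, and the optimal controls are those with $u=1$ before the crisis and $u=0$ during it. Condition (H′) holds.

Here $H=\max(2p_1,p_1+p_2)$. The adjoint vector equals $(-\frac14,\frac14)$, then $(\frac12,\frac14)$, then $0$. Formula (4.5) gives
$$\Lambda=\gamma\Big(\frac12+\frac{\sqrt5}4\Big)+\frac12\int_0^{1/2}\Psi(h)\,dh .$$
Evaluating $J_\delta$ on an optimal control yields only the first term. The second comes from the corner of $H$ along the first jump, and corresponds to postponing the switch into the boundary layer.

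### 5.3 Selection of a minimizer

Let $\dot x=u\in[-1,2]$, $x_0=0$, $T=2$ and $K=\mathbb R\setminus(-1,2)$. Optimal trajectories reach $-1$ or $2$ at time $1$ and then remain in $K$. There is no critical vector, so (A) holds by Proposition 2.1.

Condition (2.2) forces $c=0$ and $p=0$ on $(1,2]$. On $[0,1]$ it gives $p=-1$ or $p=1/2$, respectively. Hence $\Lambda=\gamma$ or $\Lambda=\gamma/2$. By Theorem 4.1(iv), only trajectories going to $-1$ can be limits of regularized minimizers.

## 6 Conclusions and perspectives

Under (H1)–(H4), convergence of the adjoint vectors requires neither convexity of $K$ nor transverse crossings, provided that abnormal multipliers are absent or that $K$ is enlarged by almost any margin. In the same cases, finiteness of the number of crises is a consequence of optimality, and the regularization error is $O(\sqrt\varepsilon)$.

Three questions are not settled here. In case (B), we bound the adjoint vectors only along a subsequence. When $\Lambda$ depends on the multiplier, we obtain bounds on the first-order coefficient but do not prove that it exists. Finally, formula (4.5) is not established at corners of $K$, where the adjoint vector need not cross a jump along a straight segment.

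## 7 Appendix

*Proof of Lemma 4.3.* Pass to a subsequence along which $q_k$ converges and Proposition 4.1(ii) holds. We show that $q_k$ tends to the value $\Lambda$ of the resulting multiplier. Write $x=x_\sigma$, and let $\nu(t)$ be the unique element of $\mathcal N(x(t))$ for every $t\in Z$.

For an integer $S\ge1$, let $\chi_S$ equal $1$ on $(-\infty,g(S)]$, vanish on $[g(S+1),\infty)$, and be affine in between. The functions $\Psi_S=\chi_S\Psi$ are bounded and continuous, vanish at $0$ and $1$, and increase to $\Psi$. By Lemma 4.2,
$$0\le q_k-\int\Psi_S(g(s_k))\,d\mu_k\le R_S,$$
and $R_S\to0$. By monotone convergence, it suffices to prove that, for each $S$,
$$\int\Psi_S(g(s_k))\,d\mu_k\longrightarrow\sum_t\int_0^{\mu(\{t\})}\Psi_S(h_t(a))\,da. \tag{7.1}$$

We parametrize by mass. Let $m_\infty=\mu([0,T])=\lim m_k$. For $0<a<m_k$, respectively $0<a<m_\infty$, set
$$t_k(a)=\min\{t:\mu_k([0,t])=a\},\qquad t(a)=\min\{t:\mu([0,t])\ge a\}.$$
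The map $t_k$ sends Lebesgue measure on $(0,m_k)$ to $\mu_k$. By weak convergence, $t_k(a)\to t(a)$ for all but countably many $a\in(0,m_\infty)$. Fix such an $a$. Put $\tau=t(a)$, which belongs to $Z$, and $a'=a-\mu([0,\tau))\in[0,\mu(\{\tau\})]$. We claim that
$$p_k(t_k(a))\longrightarrow p(\tau)+a'\nu(\tau). \tag{7.2}$$

If $\tau>0$, choose $\tau'<\tau$ that is not an atom of $\mu$. If $\tau=0$, take $\tau'=0$. In both cases $p_k(\tau')\to p(\tau')$ and $\mu_k([\tau',t_k(a)])\to a-\mu([0,\tau'))$. By (4.1),
$$p_k(t_k(a))=p_k(\tau')-\int_{\tau'}^{t_k(a)}p_kA_{\sigma_k}\,dt+\int_{\tau'}^{t_k(a)}\zeta_k\,d\mu_k .$$
The first integral is $O(\tau-\tau')+o(1)$. Since $\mathcal N(x(\tau))=\{\nu(\tau)\}$, the vector $\zeta_k$ in the second integral is arbitrarily close to $\nu(\tau)$, $\mu_k$-almost everywhere, once $\tau'$ is close to $\tau$ and $k$ is large. Let $k\to\infty$ and then, if $\tau>0$, let $\tau'\uparrow\tau$. The left-continuity of $p$ gives (7.2).

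By (4.4) and (7.2),
$$g\big(s_k(t_k(a))\big)\longrightarrow H\big(x(\tau),p(\tau)+a'\nu(\tau)\big)-c .$$
If $\tau$ is not an atom, then $a'=0$ and $p$ is continuous at $\tau$. By (2.2) the limit is then $0$ or $1$, where $\Psi_S$ vanishes. If $\tau$ is an atom, the limit is $h_\tau(a')$. As $a$ runs through $\{a:t(a)=\tau\}$, the number $a'$ runs through $(0,\mu(\{\tau\}))$, up to endpoints.

The left side of (7.1) equals $\int_0^{m_k}\Psi_S\big(g(s_k(t_k(a)))\big)\,da$. Dominated convergence now gives (7.1). □
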